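# Strong Normal Approximations for Three Entropy Estimators on Infinite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an iid sample from a non-uniform distribution $p_1\ge p_2\ge\cdots$ on a countable alphabet for which $\ln p_X$ has finite variance $\sigma^2$. Let $T_n$ be $n$ times the error of the plug-in, Miller–Madow, or jackknife estimator of entropy. We prove that the sample can be coupled with a Wiener process $W$ so that $T_n=\sigma W(n)+\mathcal O(\ln n)$ almost surely if and only if $\sum_k kp_k<\infty$. The usual normal law holds if and only if $k^2p_k\to0$. In that case, couplings depending on $n$ achieve accuracy $\mathcal O(\ln n)$ on every window $[\varepsilon n,n]$ with probability tending to one. After centering at the mean and making an explicit deterministic change of time, the almost sure approximation holds if and only if $\sum_kp_k^{1-\delta}<\infty$ for some $\delta\in(0,1)$. In all three results the order $\ln n$ is optimal.

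**Keywords:** entropy; Miller–Madow estimator; jackknife estimator; asymptotic normality; strong invariance principle

**MSC:** Primary 60F17; 62G20; Secondary 94A17

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent draws from a distribution $\mathbf p=\{p_k;k\ge1\}$ on a countable alphabet, whose letters we identify with positive integers. The entropy of $\mathbf p$ [1] and the associated variance are

$$H=-\sum_kp_k\ln p_k,\qquad \sigma^2=\sum_kp_k\ln^2p_k-H^2. \tag{1}$$

We always assume that $H<\infty$, and we take $0\ln0=0$. Note that $\sigma=0$ exactly when $\mathbf p$ is uniform on its support.

Let $Y_{k,n}$ count the occurrences of letter $k$ among the first $n$ observations, and let $\hat m_n$ be the number of distinct letters among them. Replacing $p_k$ by $\hat p_k=Y_{k,n}/n$ in (1) gives the plug-in estimators $\hat H_n$ and $\hat\sigma_n^2$. The Miller–Madow [2] and jackknife [3] estimators are

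$$\hat H_{MM,n}=\hat H_n+\frac{\hat m_n-1}{2n},\qquad \hat H_{JK,n}=n\hat H_n-\frac{n-1}{n}\sum_{i=1}^n\hat H_n^{(i)}, \tag{2}$$

where $\hat H_n^{(i)}$ is the plug-in computed without $X_i$, and $\hat H_{JK,1}=0$. We write $\hat H_{*,n}$ for any one of these three estimators of $H$.

On infinite alphabets, the plug-in was shown to be consistent in [4]. Sufficient conditions for it to satisfy

$$\frac{\sqrt n(\hat H_{*,n}-H)}{\sigma}\xrightarrow{L}N(0,1) \tag{3}$$

were obtained in [5,6]. Chen, Grabchak, Stewart, Zhang and Zhang [7] gave sufficient conditions for the two estimators in (2). They left open whether their conditions are necessary, and how the two conditions used for the jackknife are related.

Yu and Miao [8] later proved Berry–Esseen bounds for all three estimators under polynomial strengthenings of the condition in [6]. Mesner [9] proved (3) under $p_k=o(k^{-2})$ for the harmonic estimator, which is a form of the estimator in [10], and conjectured the same for the plug-in. All three of our estimators are within $\mathcal O(\hat m_n/n)$ of the harmonic one, so the sufficiency of this condition for (3) is a short step from [9]. The asymptotic bias of the plug-in under regular variation is given in [11].

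These normal laws concern one sample size at a time. Here we approximate the whole sequence of estimates by a Wiener process, with the logarithmic error that Komlós, Major and Tusnády [12] obtained for sums of iid random variables. We also determine exactly when this is possible. In particular, we show that for non-uniform $\mathbf p$, whenever (3) holds at all, it holds with logarithmic accuracy along a window of sample sizes. Both questions from [7] are answered along the way.

Strong approximations for the ideal code length $-\sum_{i\le n}\ln p_{X_i}$ appear in [13]. For occupancy counts, see the functional limit theorems in [14] and the laws of the iterated logarithm in [15]. We know of no earlier approximation with logarithmic error for entropy estimators on infinite alphabets. It cannot be obtained by bounding the difference between $n\hat H_n$ and the ideal code length, because this difference may grow like a power of $n$. Instead, we absorb the difference into the random walk, changing the law of the walk only slightly.

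We fix some notation. Relabeling the letters does not affect the estimators, so we assume that $p_1\ge p_2\ge\cdots$. Sums over $k$ are restricted to $p_k>0$. We set

$$T_0=0,\qquad T_n=n(\hat H_{*,n}-H),\qquad B_n=\mathrm E\hat H_n-H.$$

A *coupling* is a probability space that carries both the sample and a standard Wiener process $W$. Constants $c,C>0$ may depend on $\mathbf p$ and may change from line to line.

Section 2 states the results, and Section 3 applies them to confidence intervals. Section 4 contains a discussion, and Section 5 contains the proofs.

## 2. Main Results

We first recall the three conditions used in [7].

- *Condition 1*, from [6], requires $\sigma<\infty$ and integers $K(n)\to\infty$ with $K(n)=o(\sqrt n)$ and $\sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0$.
- *Condition 2* bounds $p_k$ by a sequence slightly smaller than $k^{-3}$. It implies $\sum_kk^2p_k<\infty$.
- *Condition 3* requires $n^{3/2}(B_n-B_{n-1})\to0$.

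For non-uniform $\mathbf p$, that paper proves (3) and its studentized version for the Miller–Madow estimator under Condition 2, and for the jackknife under Conditions 1 and 3 together. Our conditions are as follows.

**Condition A.** $\sum_kkp_k<\infty$.

**Condition B.** $k^2p_k\to0$ as $k\to\infty$.

**Condition C.** $\sum_kp_k^{1-\delta}<\infty$ for some $\delta\in(0,1)$.

Condition A implies Condition B, since $k^2p_k\le4\sum_{k/2\le j\le k}jp_j$. Condition B implies Condition C with $\delta=1/4$, and Condition C implies $\sigma<\infty$.

### 2.1. Approximation at All Sample Sizes

**Theorem 1.** *Assume that $\mathbf p$ is not uniform and that $\sigma<\infty$. For each of the three estimators, the following are equivalent.*

*(i) Condition A holds.*

*(ii) There is a coupling in which, almost surely,*

$$\hat H_{*,n}-H=\frac{\sigma W(n)}{n}+\mathcal O\left(\frac{\ln n}{n}\right). \tag{4}$$

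*(iii) There is a coupling in which $\sum_n\big(\hat H_{*,n}-H-\sigma W(n)/n\big)^2<\infty$ with positive probability.*

Thus, either $T_n-\sigma W(n)$ can be made $\mathcal O(\ln n)$ almost surely, or it cannot even be made $\mathcal O(\sqrt n/\ln n)$. For the Miller–Madow estimator, Theorem 1 has both a weaker hypothesis and a stronger conclusion than Theorem 2 of [7].

### 2.2. The Normal Law

Define

$$\gamma_n=\frac1n\sum_k\min(1,np_k),\qquad \kappa_n=\frac1n\sum_k\min(1,np_k)^{3/4}. \tag{5}$$

**Theorem 2.** *Assume that $\mathbf p$ is not uniform and that $H<\infty$. For each of the three estimators, the following are equivalent.*

*(i) Condition B holds.*

*(ii) $\sigma<\infty$ and (3) holds.*

*(iii) $\sqrt n(\hat H_{*,n}-H)/\hat\sigma_n\xrightarrow{L}N(0,1)$.*

*(iv) $\sigma<\infty$, and there is a $C$ such that, for each $\varepsilon\in(0,1)$, there are couplings, one for each $n$, with*

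$$P\Big(\max_{\varepsilon n\le m\le n}|T_m-\sigma W(m)|>C\ln n\Big)\longrightarrow0. \tag{6}$$

*(v) Condition 3 holds.*

*Under Condition B, the probability in (6) can be made at most $C\varepsilon^{-1}\sqrt n\,\kappa_n$ for all $n\ge2$.*

Condition 1 gives $n\gamma_n\le K(n)+n\sum_{k\ge K(n)}p_k=o(\sqrt n)$, and hence Condition B by Lemma 3 below. It therefore implies Condition 3, which by itself is necessary and sufficient.

**Example 1.** Let $p_k\propto k^{-\beta}$ with $\beta>1$. Conditions A and B each hold exactly when $\beta>2$, while Condition 2 needs $\beta>3$.

For $\beta>2$, the mean of $T_n$ for the plug-in is of order $-n^{1/\beta}$ [11], and yet (4) holds. Also, $\kappa_n=\mathcal O(n^{1/\beta-1})$. Taking $m=n$ in Theorem 2 then shows that the Kolmogorov distance in (3) is $\mathcal O(n^{1/\beta-1/2})$. The bounds in [8] are at best $\mathcal O(n^{-\delta/2})$ with $\delta<1/2-1/\beta$.

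**Example 2.** Let $p_k\propto k^{-2}\ln^{-\alpha}(k+1)$ with $\alpha\ge0$. Condition B holds exactly when $\alpha>0$, and Condition A holds exactly when $\alpha>1$. For $0<\alpha\le1$, we therefore have (3) and (6), but not (4).

In this range $\sum_{k\ge K}p_k|\ln p_k|\ge c/K$, so Condition 1 fails. Hence Condition 1 is strictly stronger than Condition 3.

### 2.3. Heavier Tails

When Condition B fails, the estimators may still be approximated around their own means. Let

$$v_n=\sum_{m=1}^n\operatorname{Var}(T_m-T_{m-1}).$$

**Theorem 3.** *Assume that $\mathbf p$ is not uniform and that $\sigma<\infty$. For each of the three estimators, there is a coupling in which*

$$T_n-\mathrm ET_n=W(v_n)+\mathcal O(\ln n)\quad\text{almost surely} \tag{7}$$

*if and only if Condition C holds. In that case, $v_n\sim\sigma^2n$.*

This covers every $\beta>1$ in Example 1. The next result shows that $\ln n$ is the correct order in all three theorems.

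**Proposition 1.** *If $\mathbf p$ is not uniform and satisfies Condition C, then there is a $c>0$ such that, for any sequence of couplings,*

$$P\Big(\max_{n\le m\le2n}|T_m-\sigma W(m)|\ge c\ln n\Big)\longrightarrow1.$$

*The same holds with $T_m-\mathrm ET_m-W(v_m)$ in place of $T_m-\sigma W(m)$.*

## 3. Confidence Intervals

For non-uniform $\mathbf p$, Theorem 2 shows that the intervals $\hat H_{*,n}\pm z_{\alpha/2}\hat\sigma_n/\sqrt n$ studied in [7] are justified by the normal law exactly under Condition B. Theorem 1 also gives intervals that may be inspected after every observation. We use the boundary of Robbins and Siegmund [16], in the manner of [17]. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Corollary 1.** *If $\mathbf p$ is not uniform and satisfies Condition A, then, for every $a>0$,*

$$\lim_{N\to\infty}P\left(|\hat H_{*,n}-H|\le\hat\sigma_n\sqrt{\frac{a^2+\ln(n/N)}{n}}\ \text{ for all }n\ge N\right)=1-2[1-\Phi(a)+a\varphi(a)]. \tag{8}$$

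The choice $a^2\approx7.815$ gives asymptotic simultaneous coverage of 95%.

## 4. Discussion

The Miller–Madow and jackknife corrections can reduce the bias considerably. Nevertheless, they leave each of the three thresholds where it is for the plug-in.

The mechanism behind Theorem 1 is that the mean increment of $T_n$ is controlled by $\kappa_n$. A square-summable drift can be added to a Wiener process without making its law singular, and $\sum_n\kappa_n^2<\infty$ is equivalent to Condition A. Consequently, (4) does not say that the bias is $\mathcal O(n^{-1}\ln n)$. The implied constant in (4) is random and need not be integrable.

Our results concern a fixed non-uniform distribution and iid sampling, and the constants are not uniform in $\mathbf p$. We have not determined exactly when $v_n$ can be replaced by $\sigma^2n$ in (7).

## 5. Proofs

We write $\|\cdot\|_s$ for the $L^s$ norm. Two couplings with a common marginal will be joined on one probability space without comment.

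We use the Efron–Stein inequality in the following form (see [18], and [4] for its use with entropy). If $F$ is a function of independent $X_1,\ldots,X_n$ and $F_i$ does not depend on $X_i$, then

$$\operatorname{Var}F\le\sum_{i=1}^n\mathrm E(F-F_i)^2. \tag{9}$$

We also use Hardy's inequality and its dual. These state that $\sum_n(n^{-1}\sum_{i\le n}a_i)^2$ and $\sum_i(\sum_{n\ge i}a_n/n)^2$ are both at most $4\sum_na_n^2$.

The following extension of [12] is due to Sakhanenko [19].

**Lemma 1.** *Let $\zeta_1,\ldots,\zeta_n$ be independent and centered, and let $V_m=\sum_{i\le m}\mathrm E\zeta_i^2$. Assume that, for some $\tau>0$, we have $\tau\mathrm E[|\zeta_i|^3e^{\tau|\zeta_i|}]\le\mathrm E\zeta_i^2<\infty$ for all $i$. Then these variables can be constructed together with $W$ so that, for an absolute constant $c_0>0$,*

$$\mathrm E\exp\Big(c_0\tau\max_{m\le n}\Big|\sum_{i\le m}\zeta_i-W(V_m)\Big|\Big)\le1+\tau\sqrt{V_n}.$$

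Suppose that $\sup_i\mathrm Ee^{t|\zeta_i|}<\infty$ for some $t>0$ and that $\inf_i\mathrm E\zeta_i^2>0$. Then the hypothesis holds for small $\tau$, and the maximum exceeds $C\ln n$ with probability at most $C/n$. Applying this independently on the blocks $(2^{2^j},2^{2^{j+1}}]$, and using the Borel–Cantelli lemma, gives a single construction with error $\mathcal O(\ln n)$ almost surely.

The next lemma is our main tool. Its feedback rule resembles Efron's biased coin [20]. The role of square summability goes back to Kakutani [21], and the final step is a blockwise version of maximal coupling (compare [22]).

Given a filtration $(\mathcal F_n)$ and a random variable $\rho$, define

$$\Gamma_n(\rho)=\max_{\pm}\mathrm E\big[e^{\pm\rho/4}\,\big|\,\mathcal F_{n-1}\big]-1\ \ge0. \tag{10}$$

**Lemma 2.** *Let $\zeta_n$ and $\rho_n$ be real and $\mathcal F_n$-measurable, with $\zeta_n$ discrete and independent of $\mathcal F_{n-1}$. Assume that there are $x_0<x_1$ and $q>0$ such that $P(\zeta_n=x_j)\ge q$ for all $n$ and $j=0,1$. Put $g_n=\|\min(\Gamma_n(\rho_n),1)\|_2$. Then the following hold on an extension of the probability space.*

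*(a) For each $n\ge2$, there is a copy $(\zeta_i'')$ of the sequence $(\zeta_i)$ such that*

$$P\Big(\max_{m\le n}\Big|\sum_{i\le m}(\zeta_i+\rho_i-\zeta_i'')\Big|>16\ln n\Big)\le\frac Cn+C\Big(\sum_{i\le n}g_i^2\Big)^{1/2},$$

*where $C$ depends only on $q$ and $x_1-x_0$.*

*(b) If $\sum_ng_n^2<\infty$, there is a copy such that $\sum_{i\le n}(\zeta_i+\rho_i-\zeta_i'')=\mathcal O(\ln n)$ almost surely.*

**Proof.** Put $d=x_1-x_0$, $L=2q^{-2}(1-e^{-d/4})^{-1}$, and $\Gamma_n=\Gamma_n(\rho_n)$. We have $P(\Gamma_n>1/L)\le L^2g_n^2$. Hence replacing $\rho_n$ by $\rho_n1[\Gamma_n\le1/L]$ changes one of the first $n$ terms with probability at most $L(\sum_{i\le n}g_i^2)^{1/2}$. In case (b), it almost surely changes only finitely many terms. We may therefore assume that $\Gamma_n\le1/L$ and $\|\Gamma_n\|_2\le g_n$.

Add to the filtration independent uniform variables $U_n$ on $(0,1)$, and write $\mathrm E'$ for conditional expectation given time $n-1$. Starting from $D_0=0$, proceed recursively.

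- If $D_{n-1}\ge0$, let $s=1$ and $A=\{\zeta_n=x_0\}$.
- If $D_{n-1}<0$, let $s=-1$ and $A=\{\zeta_n=x_1\}$.

In both cases, set

$$\zeta_n'=\zeta_n+sd\,1_A\,1[U_n\le L\Gamma_n],\qquad D_n=D_{n-1}+\zeta_n+\rho_n-\zeta_n'.$$

By the Cauchy–Schwarz inequality,

$$q^2\le\mathrm E'[e^{s\rho_n/4}1_A]\,\mathrm E'[e^{-s\rho_n/4}]\le2\,\mathrm E'[e^{s\rho_n/4}1_A].$$

It follows that

$$\mathrm E'e^{s(D_n-D_{n-1})/4}=\mathrm E'e^{s\rho_n/4}-(1-e^{-d/4})L\Gamma_n\,\mathrm E'[e^{s\rho_n/4}1_A]\le(1+\Gamma_n)-\Gamma_n=1.$$

Since $sD_{n-1}=|D_{n-1}|$, we also have $\mathrm E'e^{-sD_n/4}\le2e^{d/4}$. Together these give

$$\mathrm E'e^{|D_n|/4}\le e^{|D_{n-1}|/4}+2e^{d/4}.$$

Thus $\mathrm Ee^{|D_n|/4}\le Cn$, and so $P(\max_{m\le n}|D_m|>16\ln n)\le Cn^{-2}$. In particular, $D_n=\mathcal O(\ln n)$ almost surely.

It remains to replace $(\zeta_i')$ by a copy of $(\zeta_i)$. Given the past, the law of $\zeta_n'$ is obtained from that of $\zeta_n$ by moving mass at most $L\Gamma_n$ between two atoms, each of mass at least $q$. The $\chi^2$ divergence between these laws is therefore at most $2L^2\Gamma_n^2/q$, and so is the relative entropy. By convexity, the expected relative entropy remains at most $2L^2g_n^2/q$ if we condition only on $\zeta_1',\ldots,\zeta_{n-1}'$.

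For a finite interval $I$ of integers, the chain rule and Pinsker's inequality now give

$$\mathrm E\,d_{TV}\Big(\mathcal L\big((\zeta_i')_{i\in I}\,\big|\,(\zeta_i')_{i<\min I}\big),\ \mathcal L\big((\zeta_i)_{i\in I}\big)\Big)\le C\Big(\sum_{i\in I}g_i^2\Big)^{1/2}. \tag{11}$$

Taking $I=\{1,\ldots,n\}$ and a maximal coupling proves (a).

For (b), split the positive integers into consecutive finite intervals $I_0,I_1,\ldots$ with $\sum_{i\in I_j}g_i^2\le4^{-j}$ for $j\ge1$. Construct the joint law of $(\zeta',\zeta'')$ one interval at a time, using a maximal coupling of the two laws in (11) conditionally on the earlier intervals. The marginals are correct, and the sequences disagree on $I_j$ with probability at most $C2^{-j}$. They therefore agree eventually, almost surely. □

**Lemma 3.** *Condition B is equivalent to each of $\sqrt n\gamma_n\to0$ and $\sqrt n\kappa_n\to0$. Condition A is equivalent to each of $\sum_n\gamma_n^2<\infty$ and $\sum_n\kappa_n^2<\infty$.*

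**Proof.** Note that $1/n\le\gamma_n\le\kappa_n$. If $p_k\le\varepsilon^2k^{-2}$ for $k>k_0$, comparison with an integral gives $n\kappa_n\le k_0+3\varepsilon\sqrt n$. Conversely, for $n=\lceil1/p_k\rceil$ we have $k\le n\gamma_n$, so $k\sqrt{p_k}\le\sqrt{2n}\,\gamma_n$. This proves the first statement.

Next, $\gamma_n^2\ge n^{-2}\sum_kk\,1[np_k\ge1]$. Summing over $n$ gives $\sum_n\gamma_n^2\ge\frac12\sum_kkp_k$.

In the other direction, for $j\le k$, splitting the sum at $n=1/p_j$ gives

$$\sum_nn^{-2}\min(1,np_j)^{3/4}(np_k)^{3/4}\le Cp_j^{1/4}p_k^{3/4}\le C\big[p_j(j/k)^{3/2}+p_k(k/j)^{1/2}\big].$$

The last step is the weighted arithmetic–geometric mean inequality. Since $\sum_{k\ge j}(j/k)^{3/2}\le3j$ and $\sum_{j\le k}(k/j)^{1/2}\le2k$, we obtain $\sum_n\kappa_n^2\le C\sum_kkp_k$. □

We now turn to the estimators. Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and put

$$\eta_n=T_n-T_{n-1},\qquad\xi_n=-\ln p_{X_n}-H,\qquad\rho_n=\eta_n-\xi_n,\qquad R_n=\sum_{i\le n}\rho_i.$$

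Suppressing $n$, we write $Z_k=1+Y_{k,n-1}$ and $\lambda_k=np_k$.

**Lemma 4.** *For each estimator there is a function $\psi$, with $\psi(0)=0$ and $0\le\psi\le1$, such that*

$$n\hat H_{*,n}=n\hat H_n+\sum_k\psi(Y_{k,n})-\psi(n). \tag{12}$$

*For the jackknife, $\psi(y)\ge1/2$ when $y\ge1$. Moreover, there is a function $e$, with $|e(z)|\le C/z$ and $|e(z+1)-e(z)|\le C/z^2$ for integers $z\ge1$, such that on $\{X_n=k\}$*

$$\eta_n=\ln\frac n{Z_k}+e(n)-e(Z_k)-H,\qquad\rho_n=r_k:=\ln\frac{\lambda_k}{Z_k}+e(n)-e(Z_k). \tag{13}$$

**Proof.** Take $\psi=0$ for the plug-in and $\psi(y)=\frac121[y>0]$ for the Miller–Madow estimator.

Let $f(y)=y\ln y$, so that $n\hat H_n=f(n)-\sum_kf(Y_{k,n})$. Expanding the logarithm gives, for $y\ge1$,

$$f(y)-f(y-1)=\ln y+1-\frac{\psi_J(y)}y,\qquad\psi_J(y)=\sum_{j\ge1}\frac{y^{1-j}}{j(j+1)}\in[\tfrac12,1].$$

From (2), we have

$$\hat H_{JK,n}=f(n)-f(n-1)-\sum_{k:Y_{k,n}>0}\hat p_k\,[f(Y_{k,n})-f(Y_{k,n}-1)].$$

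This is (12) with $\psi=\psi_J$. An equivalent formula appears in the proof of Lemma 5 in [7].

Taking differences in (12) gives (13) with $e(z)=-\psi_J(z)/z-\psi(z)+\psi(z-1)$. For large $z$, this is a convergent power series in $1/z$ with no constant term, which gives both bounds. □

The variable $Z_k-1$ is binomial with parameters $(n-1,p_k)$. For each integer $s\ge1$, we have

$$\|Z_k-\lambda_k\|_s\le C_s(1+\sqrt{\lambda_k}),\qquad\|1/Z_k\|_s\le C_s\min(1,1/\lambda_k). \tag{14}$$

The first bound follows from Rosenthal's inequality. The second follows from $\mathrm E\prod_{i=0}^{s-1}(Z_k+i)^{-1}\le\lambda_k^{-s}$.

Let $h(x)=\cosh(x/4)-1=2\sinh^2(x/8)$. Then $x^2\le32h(x)$. The addition formula for $\sinh$ shows that $h(x+y)\le C(h(x)+y^2)$ for $y$ in a bounded set. Since $e^{\pm x/4}\le1\pm x/4+2h(x)$, we also have

$$\Gamma_n(\rho)\le\big|\mathrm E[\rho\mid\mathcal F_{n-1}]\big|+2\,\mathrm E[h(\rho)\mid\mathcal F_{n-1}]. \tag{15}$$

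**Lemma 5.** *(a) We have $-C\le\eta_n\le\ln n+C$. If $\sigma<\infty$, then $\sup_n\mathrm E\eta_n^2<\infty$. Under Condition C, $\sup_n\mathrm Ee^{\delta|\eta_n|}<\infty$ and $\operatorname{Var}\eta_n\to\sigma^2$.*

*(b) If $\lambda_k\ge1$, then $|\mathrm Er_k|+\mathrm Er_k^2+\|h(r_k)\|_2\le C/\lambda_k$.*

*(c) If $\sum_kp_k^{3/4}<\infty$, then $\|\Gamma_n(\rho_n)\|_2\le C\kappa_n$ and $\|R_n\|_2\le Cn\kappa_n$.*

**Proof.** (a) The first claim follows from (13), since $1\le Z_k\le n$. The second follows from $\ln(n/Z_k)\le-\ln p_k+\lambda_k/Z_k$ and (14).

Under Condition C, Jensen's inequality and $\mathrm E[n/Z_k]\le1/p_k$ give $\mathrm Ee^{\delta|\eta_n|}\le C\sum_kp_k^{1-\delta}$. Each $r_k$ tends to zero almost surely, so $\rho_n\xrightarrow{p}0$. Uniform integrability then gives $\operatorname{Var}\eta_n\to\sigma^2$.

(b) Put $x=\ln(\lambda_k/Z_k)$ and

$$w=2(\cosh x-1)=\frac{(Z_k-\lambda_k)^2}{\lambda_kZ_k}.$$

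By (14) and Hölder's inequality, $\|w\|_2\le C/\lambda_k$. We have $|e(n)-e(Z_k)|\le C/Z_k$, so $h(r_k)\le C(w+Z_k^{-2})$. This bounds $\|h(r_k)\|_2$ and $\mathrm Er_k^2$.

Also, $x+(Z_k-\lambda_k)/\lambda_k=x+e^{-x}-1$ lies in $[0,w]$. Hence

$$r_k=-\frac{Y_{k,n-1}-(n-1)p_k}{\lambda_k}+r_k',\qquad\|r_k'\|_2\le\frac C{\lambda_k}, \tag{16}$$

which bounds $|\mathrm Er_k|$.

(c) If $\lambda_k<1$, then $|r_k|+h(r_k)\le C(Z_k/\lambda_k)^{1/4}$. This has $L^2$ norm at most $C\lambda_k^{-1/4}$. Together with (b) and Minkowski's inequality, it follows that $\mathrm E[h(\rho_n)\mid\mathcal F_{n-1}]=\sum_kp_kh(r_k)$ has norm at most $C\kappa_n$.

By (16),

$$\mathrm E[\rho_n\mid\mathcal F_{n-1}]=\sum_{\lambda_k\ge1}p_kr_k'+\sum_{\lambda_k<1}p_kr_k-\frac1n\sum_{\lambda_k\ge1}\big(Y_{k,n-1}-(n-1)p_k\big).$$

The first two sums have norm at most $C\kappa_n$. The last sum is a centered binomial variable with variance at most $n\sum_{\lambda_k<1}p_k\le n\kappa_n\le(n\kappa_n)^2$. Now (15) gives the first bound.

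The variable $R_n$ is symmetric in the observations, so (9) gives $\operatorname{Var}R_n\le n\mathrm E\rho_n^2\le Cn\kappa_n$. By (12), $R_n$ is within $\hat m_n$ of $-\sum_kY_{k,n}\ln(Y_{k,n}/\lambda_k)$. We have $\mathrm E\hat m_n\le n\gamma_n$ and, by Jensen's inequality,

$$0\le\mathrm E\sum_kY_{k,n}\ln\frac{Y_{k,n}}{\lambda_k}=\sum_k\lambda_k\,\mathrm E\ln\frac{Z_k}{\lambda_k}\le\sum_k\lambda_k\ln\Big(1+\frac1{\lambda_k}\Big)\le Cn\kappa_n.$$

Since $n\kappa_n\ge1$, the second bound follows. □

The necessity of Conditions A and B rests on the following lower bound for the accumulated bias.

**Lemma 6.** *For each of the three estimators and all $n\ge1$,*

$$\sum_{m=1}^n\big(H-\mathrm E\hat H_{*,m}\big)\ge cn\gamma_n-C(1+\ln n).$$

**Proof.** Let $\Psi$ be the digamma function. We compare with the estimator of [9,10],

$$\tilde H_m=\sum_{k:Y_{k,m}>0}\frac{Y_{k,m}}m\,[\Psi(m)-\Psi(Y_{k,m})].$$

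Its bias is known exactly ([9], Proposition II.3):

$$H-\mathrm E\tilde H_m=\sum_kp_k\sum_{j\ge m}\frac{(1-p_k)^j}j.$$

Keeping only $m\le j<2m$ shows that this is at least $\frac14\sum_kp_k1[4mp_k\le1]$. At most three letters have $p_k>1/4$, so

$$\sum_{m\le n}(H-\mathrm E\tilde H_m)\ge\frac14\sum_{p_k\le1/4}\min(np_k,1/8)\ge\frac{n\gamma_n-3}{32}.$$

The standard inequalities $1/(2y)\le\ln y-\Psi(y)\le1/y$ give

$$\hat H_m\le\hat H_{MM,m}\le\tilde H_m+\frac1{2m}.$$

This proves the lemma for the plug-in and the Miller–Madow estimator.

For the jackknife, $\mathrm E\hat H_{JK,m}=m\mathrm E\hat H_m-(m-1)\mathrm E\hat H_{m-1}$. The sum therefore telescopes to

$$n(H-\mathrm E\hat H_n)=n(H-\mathrm E\hat H_{MM,n})+\frac{\mathrm E\hat m_n-1}2\ge\frac{\mathrm E\hat m_n}2-1.$$

Finally, $\mathrm E\hat m_n=\sum_k[1-(1-p_k)^n]\ge n\gamma_n/2$. □

**Lemma 7.** *Under Condition C, $\hat\sigma_n\to\sigma$ almost surely.*

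**Proof.** Let $j\in\{1,2\}$. Considering $\hat p_k\ge p_k$ and $\hat p_k<p_k$ separately gives

$$\hat p_k|\ln\hat p_k|^j\le\hat p_k|\ln p_k|^j+Cp_k^{1-\delta}.$$

By the strong law of large numbers, $\limsup_n\sum_{k>M}\hat p_k|\ln\hat p_k|^j$ is almost surely bounded by the tail of a convergent series. Each of the first $M$ terms converges almost surely. Letting $M\to\infty$ completes the proof. □

**Proof of Theorem 1.** Assume (i). Since $\mathbf p$ is not uniform, the iid variables $\xi_n$ have two distinct atoms. Lemmas 3 and 5(c) allow us to apply Lemma 2(b) with $\zeta_n=\xi_n$. Thus $T_n$ is within $\mathcal O(\ln n)$ of a random walk with steps distributed as $\xi_1$. These steps are centered, have variance $\sigma^2$, and have an exponential moment by Condition C. Lemma 1 now gives (ii). Clearly, (ii) implies (iii).

Assume (iii). Put

$$\Delta_n=\frac{T_n-\sigma W(n)}n,\qquad w_n=\mathrm E\Delta_n=\mathrm E\hat H_{*,n}-H,\qquad s_M^2=\sum_{n\le M}w_n^2.$$

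We apply (9) to $F=\sum_{n\le M}w_nT_n/n$. To form $F_i$, replace each $T_n$ with $n\ge i$ by the statistic $T_{n-1}$ computed from $X_1,\ldots,X_n$ with $X_i$ deleted. Each resulting difference is distributed as $\eta_n$. Lemma 5(a), Minkowski's inequality, and the dual Hardy inequality give

$$\operatorname{Var}F\le C\sum_{i\le M}\Big(\sum_{n=i}^M\frac{|w_n|}n\Big)^2\le Cs_M^2.$$

The same bound holds for $\sum_{n\le M}w_nW(n)/n$. Hence, whatever the coupling, $\sum_{n\le M}w_n\Delta_n$ has mean $s_M^2$ and standard deviation at most $Cs_M$.

If $s_M\to\infty$, it follows that $s_M^{-2}\sum_{n\le M}w_n\Delta_n\xrightarrow{p}1$. However, by the Cauchy–Schwarz inequality, this ratio tends to zero on the event $\{\sum_n\Delta_n^2<\infty\}$, which has positive probability. Therefore $\sum_nw_n^2<\infty$.

Lemma 6 and Hardy's inequality now give $\sum_n\gamma_n^2<\infty$, and (i) follows from Lemma 3. □

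**Proof of Theorem 2.** We first show that (i) implies (iv), with the stated bound. That bound is trivial when $\varepsilon n\le1$. Otherwise, let

$$N=\lceil\varepsilon n\rceil,\qquad N_0=\lfloor N/2\rfloor,\qquad u=\frac{R_{N_0}}{N-N_0}.$$

We spread the remainder accumulated by time $N_0$ over the interval $(N_0,N]$ by setting

$$\tilde\rho_i=\rho_i\,1[i>N_0]+u\,1[N_0<i\le N].$$

Then $\sum_{i\le m}(\xi_i+\tilde\rho_i)=T_m$ for all $m\ge N$.

For $i>N_0$, the variable $u$ is $\mathcal F_{i-1}$-measurable, so $\min(\Gamma_i(\tilde\rho_i),1)\le\Gamma_i(\rho_i)+|u|$. Now $\kappa_i$ is nonincreasing and $i\kappa_i$ is nondecreasing. Lemma 5(c) therefore gives

$$\|\min(\Gamma_i(\tilde\rho_i),1)\|_2\le C\kappa_{N_0}\le C\varepsilon^{-1}\kappa_n\quad\text{for all }i.$$

By Lemma 2(a) and Lemma 1, the probability in (6) can be made at most $C/n+C\varepsilon^{-1}\sqrt n\kappa_n$. The second term dominates, and it tends to zero by Lemma 3.

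Taking $m=n$ shows that (iv) implies (ii).

Assume (ii). By (9) and Lemma 5(a), $\operatorname{Var}T_n\le Cn$. The sequence $T_n/\sqrt n$ is tight and has bounded variances, so it has bounded means. It is therefore uniformly integrable, and $\mathrm ET_n=o(\sqrt n)$. Lemma 6 gives $n\gamma_n=o(\sqrt n)$, which is (i). Lemma 7 and Slutsky's theorem then give (iii).

Assume (iii). Since $\mathbf p$ is not uniform, $\hat\sigma_n>0$ eventually, almost surely. Since $\hat\sigma_n\le\ln n$, the sequence $T_n/(\sqrt n\ln n)$ is tight. Its variances are bounded by (9) and Lemma 5(a), so $\mathrm ET_n=\mathcal O(\sqrt n\ln n)$. Lemma 6 gives

$$P(1/p_{X_1}\ge n)\le\gamma_n=\mathcal O(n^{-1/2}\ln n).$$

Hence Condition C holds with $\delta=1/4$, and (ii) follows from Lemma 7.

Finally, $n(n-1)(B_n-B_{n-1})=n\,\mathrm E(\hat H_{JK,n}-\hat H_n)$. By (12), this lies between $\mathrm E\hat m_n/2-1$ and $\mathrm E\hat m_n$. Since $n\gamma_n/2\le\mathrm E\hat m_n\le n\gamma_n$, Lemma 3 shows that (v) is equivalent to (i). □

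**Proof of Theorem 3.** Assume Condition C, and take $\delta\le1/2$ without loss of generality. Lemma 5(a) gives $v_n\sim\sigma^2n$. The remainder $\rho_n$ may now be too large for Lemma 2, so we compare $\eta_n$ with a closer independent sequence.

*Step 1: Construction.* Fix letters $a,b$ with $p_a>p_b>0$. Let $O$ be the set of the remaining letters, and let $\pi$ be its probability. If $\pi=0$, all terms involving $O$ are omitted. Define probability measures on $\{1,\ldots,n\}$ by

$$\nu_n=\frac1\pi\sum_{k\in O}p_k\,\delta_{Z_k},\qquad\mu_n=\mathrm E\nu_n.$$

Let $\mathrm E^O$ denote conditional expectation given $\mathcal F_{n-1}$ and $X_n\in O$. Under this conditioning, $Z=Z_{X_n}$ has law $\nu_n$. Using an independent uniform variable, which we add to $\mathcal F_n$, construct $Z^*$ so that $(Z,Z^*)$ is conditionally the quantile coupling of $\nu_n$ and $\mu_n$. Set

$$\zeta_n=\begin{cases}\xi_n,&X_n\in\{a,b\},\\ \ln(n/Z^*)+e(n)-e(Z^*)-H,&X_n\in O,\end{cases}\qquad\qquad\rho_n^*=\eta_n-\zeta_n.$$

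The conditional law of $\zeta_n$ given $\mathcal F_{n-1}$ is not random, so $\zeta_n$ is independent of $\mathcal F_{n-1}$. It has two fixed atoms, each of mass at least $p_b$.

On $\{X_n\in O\}$, the variables $\zeta_n$ and $\eta_n$ have the same law. Hence Lemma 5(a) gives $\sup_n\mathrm Ee^{\delta|\zeta_n|}<\infty$. Lemma 5(b), applied to $a$ and $b$, gives

$$|\mathrm E\zeta_n-\mathrm E\eta_n|+|\operatorname{Var}\zeta_n-\operatorname{Var}\eta_n|\le C/n. \tag{17}$$

*Step 2: The conditional mean.* Let $Q_n=\sum_kp_k[\ln Z_k+e(Z_k)]$. By (13), $\mathrm E[\eta_n\mid\mathcal F_{n-1}]+Q_n$ is not random. On $\{X_n=k\}$, Lemma 4 gives

$$n(Q_{n+1}-Q_n)-1=\frac{\lambda_k-Z_k}{Z_k}+\mathcal O\Big(\frac{\lambda_k}{Z_k^2}\Big).$$

By (14), the right side has second moment at most $C\min(1,1/\lambda_k)$. The variable $Q_{n+1}$ is symmetric in $X_1,\ldots,X_n$, so (9) yields

$$\operatorname{Var}Q_{n+1}\le n\,\mathrm E(Q_{n+1}-Q_n-1/n)^2\le C\gamma_n/n\le Cn^{-1-\delta}.$$

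The last step uses $\min(p_k,1/n)\le p_k^{1-\delta}n^{-\delta}$. Together with (17), this gives

$$\big\|\mathrm E[\rho_n^*\mid\mathcal F_{n-1}]\big\|_2\le Cn^{-(1+\delta)/2}. \tag{18}$$

*Step 3: The conditional fluctuation.* By Lemma 5(b), the letters $a$ and $b$ contribute $\mathcal O(1/n)$ to the $L^2$ norm of $\mathrm E[h(\rho_n^*)\mid\mathcal F_{n-1}]$.

On $\{X_n\in O\}$, put $\Delta_\pm=|Z^{\pm1/2}-(Z^*)^{\pm1/2}|$. Then $\Delta_-\le1$ and $|e(Z)-e(Z^*)|\le C\Delta_-$. Moreover,

$$\Delta_+\Delta_-=2\big[\cosh\big(\tfrac12\ln(Z/Z^*)\big)-1\big]\ge h\big(\ln(Z/Z^*)\big).$$

Choose an integer $s\ge1+4/\delta$. Considering $\Delta_+\le n^{\delta/4}$ and $\Delta_+>n^{\delta/4}$ separately gives

$$h(\rho_n^*)\le C(\Delta_+\Delta_-+\Delta_-)\le C\big(n^{\delta/4}\Delta_-+n^{-1}\Delta_+^s\big). \tag{19}$$

The quantile coupling minimizes $\mathrm E^O\Delta_+^s$. Compare it with the coupling that draws $k\in O$ with probability $p_k/\pi$ and pairs $Z_k$ with an independent copy $\tilde Z_k$. We have

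$$|\sqrt{Z_k}-\sqrt{\lambda_k}|\le\frac{|Z_k-\lambda_k|}{1+\sqrt{\lambda_k}},$$

so (14) shows that $\|\mathrm E^O\Delta_+^s\|_2\le C$.

For the quantile coupling, we also have

$$\mathrm E^O\Delta_-=\frac12\int_1^nt^{-3/2}\,\big|\nu_n[1,t]-\mu_n[1,t]\big|\,dt.$$

Multinomial counts are negatively associated [23]. Hence

$$\operatorname{Var}\nu_n[1,t]\le\pi^{-2}\sum_kp_k^2\,P(Z_k\le t<\tilde Z_k).$$

The Cauchy–Schwarz inequality now gives

$$\|\mathrm E^O\Delta_-\|_2^2\le C\ln n\int_1^nt^{-2}\operatorname{Var}\nu_n[1,t]\,dt\le C\ln n\sum_kp_k^2\,\mathrm E\Big|\frac1{Z_k}-\frac1{\tilde Z_k}\Big|.$$

By (14), the last expectation is at most $C\min(1,\lambda_k^{-3/2})$. Since $\delta\le1/2$,

$$p_k^2\min(1,\lambda_k^{-3/2})\le n^{-1}p_k\lambda_k^{-\delta}=n^{-1-\delta}p_k^{1-\delta}.$$

Thus $\|\mathrm E^O\Delta_-\|_2^2\le Cn^{-1-\delta}\ln n$. Combining this with (15), (18), and (19), we obtain

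$$\|\Gamma_n(\rho_n^*)\|_2^2\le Cn^{-1-\delta/2}\ln n\quad\text{for }n\ge2,$$

which is summable.

*Step 4: Conclusion of sufficiency.* Lemma 2(b), followed by Lemma 1, gives a coupling in which

$$T_n=\sum_{i\le n}\mathrm E\zeta_i+W\Big(\sum_{i\le n}\operatorname{Var}\zeta_i\Big)+\mathcal O(\ln n)\quad\text{almost surely}.$$

By (17), the two sums differ from $\mathrm ET_n$ and $v_n$, respectively, by $\mathcal O(\ln n)$. A sequence of centered normal variables with variances $\mathcal O(\ln n)$ is almost surely $\mathcal O(\ln n)$, by the Borel–Cantelli lemma. This proves (7).

*Step 5: Necessity.* Suppose that Condition C fails, and fix an integer $r\ge1$. Call a letter *rare* if $p_k\le n^{-3}$. For infinitely many $n$, the rare letters have total probability greater than $n^{-1/(2r)}$. Otherwise, $1/p_{X_1}$ would have a finite moment of some positive order, which is Condition C.

For such $n$, the probability that some rare letter appears twice among the first $2n$ observations is at most $2/n$. The probability that $(n,2n]$ contains no run of $r$ consecutive rare observations is at most $(1-n^{-1/2})^{\lfloor n/r\rfloor}$. Both bounds tend to zero.

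By (13), a letter first seen at a time $i>n$ gives $\eta_i\ge\ln n-C$. It follows that

$$\limsup_{m\to\infty}\frac{T_{m+r}-T_m}{\ln m}\ge r\quad\text{almost surely}.$$

On the other hand, $\sigma<\infty$ implies that $\mathrm ET_m$ and $v_m$ have bounded increments, by Lemma 5(a). Hence $W(v_{m+r})-W(v_m)=\mathcal O(\sqrt{\ln m})$ almost surely. If (7) held, the upper limit above would be bounded by a finite random variable that does not depend on $r$. This is a contradiction. □

**Proof of Proposition 1.** We use the classical argument based on windows of logarithmic length (see [24]). Let $\ell=\lceil\theta\ln n\rceil$ with $\theta>0$, and take $\lfloor n/\ell\rfloor$ nonoverlapping windows of length $\ell$ in $[n,2n]$.

The increments of $\sigma W(m)$, or of $W(v_m)$, over these windows are independent centered normal variables. By Lemma 5(a), their variances are $(1+o(1))\sigma^2\ell$, uniformly over the windows. Each increment is below $-\sigma\sqrt{\ell\ln n}$ with probability $n^{-1/2+o(1)}$. Hence at least one of them is below this level with probability tending to one.

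By Lemma 5(a), the corresponding increments of $T_m$ and $T_m-\mathrm ET_m$ are at least $-C\ell$. Across that window, the approximation error therefore changes by at least

$$(\sigma\sqrt\theta-C\theta+o(1))\ln n.$$

The coefficient is positive for small $\theta$, which proves the result. □

**Proof of Corollary 1.** Let

$$\Lambda_a=\sup_{t\ge1}\frac{|W(t)|}{\sqrt{t(a^2+\ln t)}}.$$

The supremum is attained, since the ratio tends to zero as $t\to\infty$. By [16],

$$P(\Lambda_a\ge1)=2[1-\Phi(a)+a\varphi(a)].$$

For $a'>a$, we have $P(\Lambda_a>1)\ge P(\Lambda_{a'}\ge1)$. Letting $a'\downarrow a$ shows that $P(\Lambda_a=1)=0$.

Theorem 1, Lemma 7, and Brownian scaling give

$$\sup_{n\ge N}\frac{|T_n|}{\hat\sigma_n\sqrt{n(a^2+\ln(n/N))}}\xrightarrow{L}\Lambda_a\quad\text{as }N\to\infty,$$

and (8) follows. □
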